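\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\GJS}{\mathrm{GJS}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\hatT}{\hat{T}}
\newcommand{\tp}{\Phi_{\mathrm{tp}}}
\newcommand{\fr}{\Phi_{\mathrm{fresh}}}
\newcommand{\EB}{E_{\mathrm{Bayesian}}}

\begin{document}

\title{A Short Proof of Corrected Error Exponents for Two-Phase Multiple Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two-phase test of Zhou, Diao and Bai for $M$-ary classification. Their main theorem asserts a type-$j$ error exponent of at least $\min\{\lambda_j,L_j+\gamma\}$, where $\lambda_j$ is a first-phase threshold, $L_j$ is the exponent of the second-phase decision rule and $\gamma$ is a target exponent for entering the second phase. This statement is false in general. We prove the bound $\min\{\lambda_j,L_j\}$ from one application of Markov's inequality and the law of large numbers. For distributions with a common support, we also show that the exponent never exceeds $L_j$, so the short proof gives the asserted bound in every case in which it is true. The same inequality yields the asserted formula, including the term $\gamma$, for a variant whose second phase uses fresh samples. It also shortens the analysis of the optimal sequential test that serves as the benchmark.
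\end{abstract}

\section{Introduction}

A test between two known distributions that uses a fixed number of samples must trade one error exponent against the other~\cite{blahut}. A sequential test avoids this tradeoff~\cite{wald}, but checks after every sample whether to stop. Lalitha and Javidi~\cite{lalitha} showed that two decision times suffice. Their test usually stops after $n$ samples and asks for a second batch only when the first is ambiguous.

In statistical classification, as studied by Gutman~\cite{gutman}, the distributions are unknown and each hypothesis is represented by a training sequence. Zhou, Diao and Bai~\cite{zdb} designed a two-phase nearest neighbor test for this problem. The proof of their main result~\cite[Theorem 3]{zdb} uses the method of types three times: for an error in the first phase, for entry into the second phase, and for an error of the second-phase rule. The last two estimates are then multiplied.

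Can one estimate replace these three? It can, once the statement is corrected. The two events whose probabilities are multiplied depend on the same data, and the resulting theorem has counterexamples. No proof of it exactly as printed can therefore exist. We determine what is true and prove it briefly.

\subsection{Main Contributions}

Our proof follows the total divergence of the observed types from their generating distributions. Markov's inequality bounds its tail, and an error in either phase forces it to be large. This gives the exponent $\min\{\lambda_j,L_j\}$ for every number of hypotheses, every finite alphabet and every tuple of distinct distributions. The longest calculation in~\cite[Section VI-C]{zdb}, the large deviations analysis of the stopping time, is replaced by the law of large numbers.

To show that nothing is lost, we prove the upper bound $L_j$ for distributions with a common support. For such distributions the bound asserted in~\cite{zdb} holds if and only if $\lambda_j\le L_j$, and then it coincides with ours. We give a binary example in which it fails for every length of the second phase, and we recover it for a test that draws fresh samples. Finally, we reprove the sequential benchmark~\cite[Theorem 2]{zdb}. One convergent series replaces the convergence in probability and the uniform integrability used there.

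\subsection{Other Related Works}

Our tools are classical. Lemma~\ref{lem:tail} is a form of the upper bound in Sanov's theorem~\cite[Chapter 11]{cover}. The moment in its proof is bounded by Shtarkov's sum~\cite{shtarkov}, and sharper bounds on such moments appear in~\cite{agrawal,guo}. The test statistic and the first-phase error bound go back to Gutman~\cite{gutman}, and the variational inequality~\eqref{eq:var} is also used in~\cite{zdb}. Both of our converse proofs are standard changes of measure (see, e.g.,~\cite{kaufmann}). The sequential one follows Hsu, Li and Wang~\cite{hsu} and~\cite{zdb}.

The use of fresh samples is due to Lalitha and Javidi, and it is what justifies the additive $\gamma$ in~\cite[Proposition 1]{lalitha}. For a different, kernel-based two-phase test, Zhu and Zhou~\cite{zhu} obtained the minimum of the exponents of the two phases with no additive term. Haghifam, Tan and Khisti~\cite{haghifam} studied sequential classification with training sequences of fixed length. Li and Wang~\cite{li} found the optimal binary exponents under universality constraints, using another two-phase test, and identified a limit imposed by the fixed training length that is analogous to~\eqref{eq:ceiling} below. We know of no other proof, and no earlier correction, of~\cite[Theorem 3]{zdb}.

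\subsection*{Notation}
Logarithms are natural and $[M]:=\{1,\ldots,M\}$. Distributions are defined on a finite alphabet $\calX$ of size $d\ge2$. We write $H$ for entropy, $D$ for KL divergence and $\hatT_{x^m}$ for the type of $x^m$. The number of types of length $m\ge1$ is
\begin{align}\label{eq:K}
K(m)=\prod_{r=1}^{d-1}\frac{m+r}{r}\le\min\big\{(m+1)^{d-1},\,d\,m^{d-1}\big\}.
\end{align}
Exponents may be infinite, with $e^{-\infty}=0$.

\section{Problem Formulation and Sequential Test}

\subsection{Problem Formulation}
Fix $M\ge2$, $\alpha>0$ and a tuple $\bP=(P_1,\ldots,P_M)$ of distinct unknown distributions. For each $i\in[M]$, the training sequence $X_i^N$ is i.i.d.\ from $P_i$ and has length $N=\lceil\alpha n\rceil$. Under hypothesis $\rmH_j$, the testing sequence $Y_1,Y_2,\ldots$ is i.i.d.\ from $P_j$. All sequences are independent, and $\bbP_j$ and $\bbE_j$ refer to $\rmH_j$. A test $\Phi$ reads $\tau$ testing samples and declares a hypothesis. If $\beta_j$ is its error probability under $\rmH_j$ and $\pi_1,\ldots,\pi_M>0$ are prior probabilities, its exponents are
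\begin{align}
E_j(\Phi):=\liminf_{n\to\infty}\frac{-\log\beta_j}{\bbE_j[\tau]},\qquad
\EB(\Phi):=\liminf_{n\to\infty}\frac{-\log\sum_j\pi_j\beta_j}{\sum_j\pi_j\bbE_j[\tau]}.
\end{align}
The two-phase tests below have $\bbE_j[\tau]/n\to1$ for every $j$. Both denominators may then be replaced by $n$. Since a finite sum has the exponent of its largest term,
\begin{align}\label{eq:bayes}
\EB(\Phi)=\min_{j\in[M]}E_j(\Phi).
\end{align}

Types are compared by the generalized Jensen--Shannon divergence. With $W=\frac{\alpha P+Q}{1+\alpha}$, it is
\begin{align}\label{eq:gjs}
\GJS(P,Q):=\alpha D(P\|W)+D(Q\|W)=(1+\alpha)H(W)-\alpha H(P)-H(Q).
\end{align}
It is continuous and jointly convex, and it vanishes exactly when $P=Q$. For every distribution $V$,
\begin{align}\label{eq:var}
\alpha D(P\|V)+D(Q\|V)=\GJS(P,Q)+(1+\alpha)D(W\|V)\ge\GJS(P,Q).
\end{align}

\subsection{Sequential Test}
In the benchmark problem the training sequences grow as well. At time $t$ one has $Y^t$ and $N_t:=\lceil\alpha t\rceil$ samples of each training sequence. A test is \emph{$\beta$-universal} if its error probability is at most $\beta\in(0,1)$ under every hypothesis and every tuple of distinct distributions. The sequential test of~\cite{zdb} stops as soon as at least $M-1$ of the scores $\GJS(\hatT_{X_i^{N_t}},\hatT_{Y^t})$ exceed
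\begin{align}
g(\beta,t):=\frac1t\log\frac{(t+1)^{2d}(\alpha t+1)^d}{\beta(d-1)},
\end{align}
and declares an index with the smallest score.

\begin{theorem}[{\cite[Theorem 2]{zdb}}]\label{thm:seq}
This test is $\beta$-universal, and for every $\bP$ and $j\in[M]$,
\begin{align}
\liminf_{\beta\to0}\frac{\log(1/\beta)}{\bbE_j[\tau]}\ge\min_{i\ne j}\GJS(P_i,P_j).
\end{align}
For every family of $\beta$-universal tests, the limit superior of this ratio is at most the right-hand side.
\end{theorem}

We prove Theorem~\ref{thm:seq} in Section~\ref{sec:seq}. The main result does not depend on it.

\section{Main Results}

\subsection{The Two-phase Test}
Fix $k\ge1$ and nonnegative thresholds $\lambda^M=(\lambda_1,\ldots,\lambda_M)$. For $u\in\{1,k\}$, define the scores and the nearest neighbor
\begin{align}
S_{i,u}:=\GJS\big(\hatT_{X_i^N},\hatT_{Y^{\lceil un\rceil}}\big),\qquad
i_u^*\in\mathop{\arg\min}_{i\in[M]}S_{i,u},
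\end{align}
with ties broken arbitrarily. The test $\tp$ of~\cite{zdb} stops at $\tau=n$ and declares $i_1^*$ if $S_{i,1}\ge\lambda_i$ for all $i\ne i_1^*$. Otherwise it stops at $\tau=\lceil kn\rceil$ and declares $i_k^*$.

We also consider a variant $\fr$. Let $\calJ:=\{i:S_{i,1}<\lambda_i\}$. If $|\calJ|\le1$, the variant stops at time $n$ and declares the element of $\calJ$, or $i_1^*$ if $\calJ$ is empty. Otherwise it draws $N$ new samples of each training sequence and $\lceil kn\rceil$ new testing samples, and applies the nearest neighbor rule to the new data alone. The event $|\calJ|\ge2$ is the one estimated in~\cite[Section VI-C]{zdb}. The first phases of the two tests agree when the thresholds are equal.

\subsection{Main Results and Discussions}
For $j\in[M]$, the two exponent functions are
\begin{align}
F_j&:=\min_{i\ne l}\ \min_{\substack{\GJS(Q_1,Q_3)\le\lambda_i\\ \GJS(Q_2,Q_3)\le\lambda_l}}
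\big[\alpha D(Q_1\|P_i)+\alpha D(Q_2\|P_l)+D(Q_3\|P_j)\big],\label{eq:F}\\
L_j&:=\min_{i\ne j}\ \min_{\GJS(Q_1,Q_3)\le\GJS(Q_2,Q_3)}
\big[\alpha D(Q_1\|P_i)+\alpha D(Q_2\|P_j)+kD(Q_3\|P_j)\big].\label{eq:L}
\end{align}
The inner minima run over triples of distributions and are attained, by compactness and lower semicontinuity. In~\eqref{eq:F}, thresholds are paired with distributions as in the proof in~\cite{zdb}; the displayed definition there interchanges $P_i$ and $P_l$. In~\eqref{eq:L} we allow ties, whereas~\cite{zdb} prints a strict inequality. The value is the same when the $P_i$ have a common support (Section~\ref{sec:converse}). Without a common support, ties must be counted (Section~\ref{sec:examples}).

Let $\calG(\gamma):=\{\lambda^M:\min_jF_j\ge\gamma\}$. As in the proof in~\cite{zdb}, we take $\gamma>0$. The objective in~\eqref{eq:F} vanishes only at $(P_i,P_l,P_j)$, so
\begin{align}\label{eq:positive}
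F_j>0\quad\Longleftrightarrow\quad\lambda_i<\GJS(P_i,P_j)\ \text{ for all }i\ne j.
\end{align}
For the forward implication take $l=j$. For the reverse one, note that one of $i,l$ differs from $j$.

The assertions of~\cite[Theorem 3]{zdb} are
\begin{align}
E_j(\tp)&\ge\min\{\lambda_j,L_j+\gamma\}\quad\text{for }\lambda^M\in\calG(\gamma),\tag{A}\label{eq:A}\\
\sup_{\lambda^M\in\calG(\gamma)}\EB(\tp)&\ge\sup_{\lambda^M\in\calG(\gamma)}\min_{j\in[M]}\min\{\lambda_j,L_j+\gamma\}.\tag{B}\label{eq:B}
\end{align}
The corrected statement is the following.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $\gamma>0$ and $\lambda^M\in\calG(\gamma)$. For every $j\in[M]$, both tests satisfy $\bbE_j[\tau]/n\to1$, so that~\eqref{eq:bayes} applies, and
\begin{align}
E_j(\tp)&\ge\min\{\lambda_j,L_j\},\label{eq:ach}\\
E_j(\fr)&\ge\min\{\lambda_j,L_j+\gamma\}.\label{eq:fresh}
\end{align}
If $P_1,\ldots,P_M$ have a common support, then also
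\begin{align}\label{eq:con}
E_j(\tp)\le L_j.
\end{align}
\end{theorem}

The achievability and converse parts are proved in Sections~\ref{sec:ach} and~\ref{sec:converse}.

\begin{corollary}\label{cor:iff}
In the setting of Theorem~\ref{thm:main}, assume a common support. Put $L:=\min_jL_j$ and $\Lambda:=\sup_{\lambda^M\in\calG(\gamma)}\min_j\lambda_j$. Then~\eqref{eq:A} holds if and only if $\lambda_j\le L_j$, and~\eqref{eq:B} holds if and only if $\Lambda\le L$. Whenever either holds, it follows from~\eqref{eq:ach}.
\end{corollary}
\begin{proof}
The left side of~\eqref{eq:A} lies between $\min\{\lambda_j,L_j\}$ and $L_j$. The right side equals the first of these numbers if $\lambda_j\le L_j$, and exceeds the second otherwise. By~\eqref{eq:bayes}, the same reasoning applies to~\eqref{eq:B} with $(\Lambda,L)$ in place of $(\lambda_j,L_j)$.
\end{proof}

Three remarks explain the correction.

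First, the reason that $\gamma$ cannot be added is that a single atypical event misleads both phases. If the testing sequence imitates one distribution $Q_3$ along its whole length, the scores at times $n$ and $\lceil kn\rceil$ are nearly the same. The stopping rule then chooses between two wrong answers.

Second, $L_j$ does not grow linearly in $k$, as the discussion in~\cite{zdb} assumes. Taking $Q_1=Q_2$ and $Q_3=P_j$ in~\eqref{eq:L} gives, for every $k$,
\begin{align}\label{eq:ceiling}
L_j\le\alpha\min_{i\ne j}\min_Q\big[D(Q\|P_i)+D(Q\|P_j)\big].
\end{align}

Third, \eqref{eq:A} cannot in general be restored by another decision rule with the same sample sizes. Let $M=2$ and $k=1$, and let $P_1,P_2$ have full support. By Chernoff's theorem~\cite[Section 11.9]{cover}, no test with $\tau=n$ has both exponents above $C:=\min_Q\max\{D(Q\|P_1),D(Q\|P_2)\}$, even if it knows $\bP$. Choose $\lambda_1=\lambda_2$ strictly between $C$ and $\min\{D(P_1\|P_2),D(P_2\|P_1)\}$. As $\alpha\to\infty$, $\GJS(P,Q)$ increases to $D(Q\|P)$, uniformly in $Q$ and in $P$ bounded away from the boundary of the simplex. Thus $F_j$ is nondecreasing in $\alpha$, and by~\eqref{eq:positive} one $\gamma>0$ serves for all large $\alpha$. Along feasible triples of bounded cost in~\eqref{eq:L}, we have $Q_1\to P_i$ and $Q_2\to P_j$, so each limit point $Q$ of $Q_3$ satisfies $D(Q\|P_i)\le D(Q\|P_j)$. Hence $\liminf_{\alpha\to\infty}L_j\ge C$. For large $\alpha$, \eqref{eq:A} would put both exponents above $C$.

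\subsection{Numerical Examples}\label{sec:examples}
Let $h$ be the binary entropy function. In both examples $M=d=2$ and $\gamma=\min\{F_1,F_2,1\}$.

\emph{The term $\gamma$ must be removed.} Let $P_1=[\frac34,\frac14]$, $P_2=[\frac14,\frac34]$, $\alpha=\frac12$ and $\lambda_1=\lambda_2=\frac16$. By~\eqref{eq:gjs},
\begin{align*}
\GJS(P_1,P_2)=\GJS(P_2,P_1)=\tfrac32\big[h(\tfrac5{12})-h(\tfrac14)\big]=0.175\ldots>\tfrac16,
\end{align*}
so $\gamma>0$ by~\eqref{eq:positive}. Taking $Q$ uniform in~\eqref{eq:ceiling} gives
\begin{align*}
E_j(\tp)\le L_j\le\tfrac12\log\tfrac43=0.143\ldots<\tfrac16.
\end{align*}
By Corollary~\ref{cor:iff}, both~\eqref{eq:A} and~\eqref{eq:B} fail for every $k\ge1$. Moreover, no choice of $k$ and thresholds lets $\tp$ approach the sequential exponent $0.175\ldots$ here.

\emph{Ties matter when supports differ.} Let $P_1=[1,0]$, $P_2=[\frac14,\frac34]$, $\alpha=\frac18$, $k=2$ and $(\lambda_1,\lambda_2)=(\frac1{10},\frac15)$, and let ties favor $\rmH_1$. Here $\GJS(P_1,P_2)=0.153\ldots$ and $\GJS(P_2,P_1)=0.252\ldots$, so $\gamma>0$. The two training sequences are identical with probability $4^{-N}$, which gives $E_2(\tp)\le\frac18\log4<0.18$. Now suppose that the constraint defining $L_2$ is strict. A feasible triple of finite cost has $Q_1=[1,0]$, and by convexity $\GJS([1,0],Q_3)<\GJS([0,1],Q_3)$. So $Q_3$ gives the first letter mass above $\frac12$, and the cost is at least $2D([\frac12,\frac12]\|P_2)=\log\frac43>0.28$. With a strict constraint, even~\eqref{eq:ach} would therefore fail.

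\section{Specializations to Binary Classification and Hypothesis Testing}

Assume in this section that all distributions have full support. For $M=2$, $L_j$ is the function $H_j$ of~\cite[Theorem 4]{zdb}, and the threshold condition of that theorem with $\gamma>0$ again gives the inequalities in~\eqref{eq:positive}. Its bound $\min\{\lambda_j,H_j+\gamma\}$ thus holds exactly when $\lambda_j\le H_j$.

For known distributions, the scores in~\cite[Theorem 6]{zdb} are $D(\hatT_{Y^{\lceil un\rceil}}\|P_i)$. If $\lambda_i<D(P_j\|P_i)$ for all $i\ne j$, the resulting test satisfies
\begin{align}
\min\{\lambda_j,k\Omega_j\}\le E_j\le k\Omega_j,\qquad
\Omega_j:=\min_{i\ne j}\ \min_{Q:\,D(Q\|P_i)\le D(Q\|P_j)}D(Q\|P_j).
\end{align}
The proof of Theorem~\ref{thm:main} applies with the training terms deleted. In the converse, a tie is removed by moving $Q$ toward $P_i$, since $D(Q\|P_i)-D(Q\|P_j)$ is affine in $Q$ and negative at $P_i$.

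\section{Proofs of the Main Results}

\subsection{Achievability Proof of Theorem~\ref{thm:main}}\label{sec:ach}

\begin{lemma}\label{lem:tail}
Let $T_1,\ldots,T_s$ be the types of independent i.i.d.\ sequences with lengths $m_1,\ldots,m_s$ and generating distributions $R_1,\ldots,R_s$. For every $r\in[0,\infty]$,
\begin{align*}
\Pr\Big\{\sum_im_iD(T_i\|R_i)\ge r\Big\}\le e^{-r}\prod_iK(m_i).
\end{align*}
\end{lemma}
\begin{proof}
If $x^m$ has type $Q$ and $R^m(x^m)>0$, then $R^m(x^m)e^{mD(Q\|R)}=Q^m(x^m)$. These numbers sum to at most one over each type class, so $\bbE\big[e^{m_iD(T_i\|R_i)}\big]\le K(m_i)$. Multiply over $i$ and apply Markov's inequality.
\end{proof}

Fix $j$. For $u\in\{1,k\}$, define the total divergence
\begin{align}
Z_u:=\alpha\sum_{i\in[M]}D\big(\hatT_{X_i^N}\|P_i\big)+uD\big(\hatT_{Y^{\lceil un\rceil}}\|P_j\big).
\end{align}
Since $N\ge\alpha n$ and $\lceil un\rceil\ge un$, Lemma~\ref{lem:tail} gives
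\begin{align}\label{eq:tail}
\bbP_j\{Z_u\ge r\}\le c_ne^{-nr},
\end{align}
where $c_n:=K(N)^MK(\lceil kn\rceil)$ grows polynomially in $n$.

If $\tp$ errs in the first phase, then $j\ne i_1^*$, so the stopping rule and~\eqref{eq:var} with $V=P_j$ give $\lambda_j\le S_{j,1}\le Z_1$. If $i_k^*=i\ne j$, then the types of $X_i^N$, $X_j^N$ and $Y^{\lceil kn\rceil}$ are feasible in~\eqref{eq:L}, so $L_j\le Z_k$. Therefore, for every $n$,
\begin{align}\label{eq:finite}
\beta_j\le\bbP_j\{Z_1\ge\lambda_j\}+\bbP_j\{Z_k\ge L_j\}\le c_n\big(e^{-n\lambda_j}+e^{-nL_j}\big).
\end{align}
By the law of large numbers, $S_{i,1}\to\GJS(P_i,P_j)$ in probability. This limit is zero for $i=j$, and by~\eqref{eq:positive} it exceeds $\lambda_i$ for $i\ne j$. Hence $\bbP_j\{\tau=n\}\to1$. As $n\le\tau\le\lceil kn\rceil$, we get $\bbE_j[\tau]/n\to1$, and~\eqref{eq:finite} proves~\eqref{eq:ach}.

Now consider $\fr$. An error in the first phase implies $j\notin\calJ$, so again $Z_1\ge\lambda_j$. Entry into the second phase supplies a feasible triple of types in~\eqref{eq:F}, so $Z_1\ge F_j\ge\gamma$. This event has probability at most $c_ne^{-n\gamma}$, whence $\bbE_j[\tau]/n\to1$. The new data are independent of it and, as shown above, mislead the nearest neighbor rule with probability at most $c_ne^{-nL_j}$. Thus $\beta_j\le c_ne^{-n\lambda_j}+c_n^2e^{-n(L_j+\gamma)}$, which proves~\eqref{eq:fresh}.\hfill$\square$

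\subsection{Converse Proof of Theorem~\ref{thm:main}}\label{sec:converse}

For probability measures $\bbQ,\bbP$ and an event $\calA$, data processing applied to the indicator of $\calA$, together with $h\le\log2$, gives
\begin{align}\label{eq:com}
\bbQ(\calA)\log\frac1{\bbP(\calA)}\le D(\bbQ\|\bbP)+\log2.
\end{align}

Take $i\ne j$ and $(Q_1,Q_2,Q_3)$ attaining $L_j$, which is finite by~\eqref{eq:ceiling}. The three distributions are concentrated on the common support, which has at least two letters, and the objective is continuous on such triples. An arbitrarily small perturbation makes the constraint strict. If $\GJS(Q_2,Q_3)>0$, replace $Q_1$ by $(1-\epsilon)Q_1+\epsilon Q_3$ and use convexity. Otherwise $Q_1=Q_2=Q_3$, and we move $Q_2$ within the support. So for every $\delta>0$ there is a triple of cost at most $L_j+\delta$ with $\GJS(Q_1,Q_3)<\GJS(Q_2,Q_3)$.

Let $\bbQ$ be the law under which $X_i^N$, $X_j^N$ and $Y^{\lceil kn\rceil}$ are i.i.d.\ from $Q_1$, $Q_2$ and $Q_3$, with all else unchanged. On these samples, $D(\bbQ\|\bbP_j)\le n(L_j+\delta)+O(1)$. Let
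\begin{align*}
\calA:=\{S_{i,1}<S_{j,1}\text{ and }S_{i,k}<S_{j,k}\}.
\end{align*}
The law of large numbers gives $\bbQ(\calA)\to1$. On $\calA$, the test does not declare $j$, whichever time it stops, so $\beta_j\ge\bbP_j(\calA)$. By~\eqref{eq:com}, $-\log\beta_j\le n(L_j+\delta)+o(n)$. Since $\tau\ge n$ and $\delta$ is arbitrary, \eqref{eq:con} follows.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:seq}}\label{sec:seq}

\subsubsection{Expected Stopping Time}
Fix $0<a<b<\min_{i\ne j}\GJS(P_i,P_j)$. Let $F$ be the value of $F_j$ when all thresholds equal $b$. By~\eqref{eq:positive}, $F>0$. There is a $t_0$, independent of $\beta$, such that $g(\beta,t)\le b$ for all $t\ge t_\beta:=\max\{t_0,\lceil a^{-1}\log(1/\beta)\rceil\}$. If $\tau>t\ge t_\beta$, then two scores at time $t$ are at most $b$, so $Z_1\ge F$ with $n=t$. By~\eqref{eq:tail} with $k=1$,
\begin{align}
\bbE_j[\tau]=\sum_{t\ge0}\bbP_j\{\tau>t\}\le t_\beta+\sum_{t\ge1}c_te^{-tF}=\frac{\log(1/\beta)}{a}+O(1).
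\end{align}
In particular, the test stops almost surely. Letting $\beta\to0$ and then $a\uparrow\min_{i\ne j}\GJS(P_i,P_j)$ gives the stated exponent.

\subsubsection{Universality}
An error at time $t$ under $\rmH_j$ requires the $j$th score to exceed $g(\beta,t)$. By~\eqref{eq:var}, Lemma~\ref{lem:tail} applied to $X_j^{N_t}$ and $Y^t$, and~\eqref{eq:K},
\begin{align}
\beta_j\le\sum_{t\ge1}K(N_t)K(t)e^{-tg(\beta,t)}\le\beta\,d(d-1)\sum_{t\ge1}(t+1)^{-d-1}\le\beta.
\end{align}
The last step holds because the series is at most $2^{-d-1}+\int_2^\infty x^{-d-1}\,\mathrm{d}x\le2^{-d}$, and $d(d-1)\le2^d$.

\subsubsection{Converse}
Consider a $\beta$-universal test. We may assume $\bbE_j[\tau]<\infty$. Fix $i\ne j$ and a distribution $V\notin\{P_1,\ldots,P_M\}$ with full support. Let $\tilde\bbP$ be the law under $\rmH_i$ when $P_i$ is replaced by $V$. The event that the test declares $j$ has probability at least $1-\beta$ under $\bbP_j$ and at most $\beta$ under $\tilde\bbP$. Whether a sample is read is decided before it is seen, so by Wald's identity the divergence between the two laws of the stopped data is $\bbE_j[N_\tau]D(P_i\|V)+\bbE_j[\tau]D(P_j\|V)$. Using~\eqref{eq:com} and $N_\tau\le\alpha\tau+1$, we obtain
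\begin{align}
(1-\beta)\log\frac1\beta\le\bbE_j[\tau]\big(\alpha D(P_i\|V)+D(P_j\|V)\big)+D(P_i\|V)+\log2.
\end{align}
Let $\beta\to0$ and then $V\to\frac{\alpha P_i+P_j}{1+\alpha}$. This bounds the limit superior of $\log(1/\beta)/\bbE_j[\tau]$ by $\GJS(P_i,P_j)$ for each $i\ne j$.\hfill$\square$

\section{Conclusion}

One tail bound for the total divergence of the observed types shows that the two-phase test of Zhou, Diao and Bai achieves the exponent $\min\{\lambda_j,L_j\}$. For distributions with a common support, this contains every valid instance of their theorem. The additional term $\gamma$ is unavailable to their test, which reuses its data, and is attained by a variant with fresh samples. Our converse concerns the nearest neighbor rule. It would be of interest to determine the best exponents over all universal two-phase tests for given finite $k$ and $\alpha$.

\begin{thebibliography}{99}

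\bibitem{blahut}
R.~E. Blahut, ``Hypothesis testing and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~4, pp.~405--417, 1974.

\bibitem{wald}
A.~Wald and J.~Wolfowitz, ``Optimum character of the sequential probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~19, no.~3, pp.~326--339, 1948.

\bibitem{lalitha}
A.~Lalitha and T.~Javidi, ``Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test,'' in \emph{Proc. IEEE ISIT}, 2016, arXiv:1605.04851.

\bibitem{gutman}
M.~Gutman, ``Asymptotically optimal classification for multiple tests with empirically observed statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~2, pp.~401--408, 1989.

\bibitem{zdb}
L.~Zhou, J.~Diao, and L.~Bai, ``Achievable error exponents for two-phase multiple classification,'' arXiv:2210.12736.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

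\bibitem{shtarkov}
Y.~M. Shtarkov, ``Universal sequential coding of single messages,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, 1987.

\bibitem{agrawal}
R.~Agrawal, ``Finite-sample concentration of the multinomial in relative entropy,'' arXiv:1904.02291.

\bibitem{guo}
F.~R. Guo and T.~S. Richardson, ``Chernoff-type concentration of empirical probabilities in relative entropy,'' arXiv:2003.08614.

\bibitem{kaufmann}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Mach. Learn. Res.}, vol.~17, no.~1, pp.~1--42, 2016.

\bibitem{hsu}
C.-Y. Hsu, C.-F. Li, and I-H. Wang, ``On universal sequential classification from sequentially observed empirical statistics,'' in \emph{Proc. IEEE ITW}, 2022.

\bibitem{zhu}
L.~Zhu and L.~Zhou, ``Exponentially consistent statistical classification of continuous sequences with distribution uncertainty,'' arXiv:2410.21799.

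\bibitem{haghifam}
M.~Haghifam, V.~Y.~F. Tan, and A.~Khisti, ``Sequential classification with empirically observed statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~5, 2021, arXiv:1912.01170.

\bibitem{li}
C.-F. Li and I-H. Wang, ``A unified study on sequentiality in universal classification with empirically observed statistics,'' arXiv:2401.16213.

\end{thebibliography}
\end{document}
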